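# Sign-Symmetric Initialization of ReLUs for Dynamical Isometry at Exponential Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard initializations of ReLU networks are symmetric: negating the parameters of one neuron does not change their distribution. At a given input, the neurons are then switched off by independent fair coins, and the usual schemes lose dynamical isometry by a depth proportional to the width. Burkholz and Dubatovka avoid this loss with mirrored pairs of neurons, which break the symmetry. We show that breaking it becomes necessary only at exponential depth. For width $N$ and fixed input dimension $d$, we construct independent centered Gaussian neurons whose input-output Jacobian is nearly isometric up to depth $2^{N/d-O(\sqrt N)}$. No symmetric ensemble exceeds $2^N$. A second construction has no biases and reproduces the mirrored signal to accuracy $\varepsilon$, for all inputs simultaneously, through $L$ layers. Its width is $d\varepsilon^{-2}$ times a polylogarithmic factor, which is optimal up to that factor. We also prove that norm-preserving ensembles, and Gaussian ensembles without biases, are limited to linear depth.

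## 1 Introduction

The initial parameters of a deep network decide whether signals and gradients reach its far end. A strong form of this requirement is dynamical isometry: all singular values of the input-output Jacobian should be close to one [12]. For rectified linear units (ReLUs), the He initialization [7] gives the squared singular values the right average but does not control their spread.

This spread has been studied in several regimes. At infinite width, its variance grows linearly with depth for both Gaussian and orthogonal weights, which led Pennington et al. [10] to conclude that ReLU networks cannot attain dynamical isometry. At finite width $N$ and for i.i.d. symmetric weights, the fluctuations of a directional derivative are governed by the ratio of depth to width [5, 6]. Correlating the weights within each neuron changes the mean field phase diagram [14]. At the much larger depth $2^N$, a given input is likely to meet a layer in which every neuron is inactive [9, 11].

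Burkholz and Dubatovka [2] computed the signal distribution of finite Gaussian ensembles exactly. They found that no choice of the layer variances stops the norm from spreading or different inputs from aligning, and they attribute the difficulty to the half of the neurons that are inactive. Building on [1, 13], they pair every neuron with its negative and obtain perfect dynamical isometry at any depth. This leaves open how far their negative conclusion extends. Must every scheme that switches off neurons by independent fair coins fail at linear depth?

In this article, we show that such schemes can last exponentially long. For scalar inputs, they last almost until the network dies. We are not aware of an earlier symmetric ensemble that remains isometric at a depth superlinear in its width. Our networks detect the error caused by earlier coins and compensate for it in later layers, although the correcting neurons are subject to the same coins.

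We use von Neumann's ideas of redundant bundles and restoring gates [15], together with one-bit feedback as in sigma-delta conversion [4]. The closest neural construction that we know is by Zlokapa et al. [17]. They protect ReLUs against rare erasures by taking medians, and they protect signals from a discrete set against additive noise. Our setting differs in two respects. Half of the neurons are affected, and a sign flip can also activate a neuron that should be silent. Moreover, we must preserve a derivative, which rounding the signal would destroy.

## 2 Signal propagation through symmetric network ensembles

### 2.1 Background and notation

We consider networks of depth $L$ with input $x=x^{(0)}\in\mathbb R^d$ and widths $N_1,\dots,N_L\le N$:

$$x^{(l)}=\phi(h^{(l)}),\qquad h^{(l)}=W^{(l)}x^{(l-1)}+b^{(l)},\qquad \phi(t)=\max\{t,0\}.$$

A *neuron* is a row of $W^{(l)}$ together with its bias. An ensemble is *symmetric* if its layers are independent and the law of each layer is unchanged when any one neuron is negated. The Gaussian ensembles of [2], Haar orthogonal weights, and the correlated Gaussian weights of [14] are symmetric. The mirrored scheme of [2] is not.

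We write $J_l=\partial x^{(l)}/\partial x$ and $G_l=J_l^\top J_l$. A matrix $J$ is *$\varepsilon$-isometric* if

$$(1-\varepsilon)|v|\le|Jv|\le(1+\varepsilon)|v|\quad\text{for all }v\in\mathbb R^d.$$

Throughout, $0<\varepsilon\le1/2$. An input is *regular* if almost surely all layers are differentiable there. By Fubini's theorem, almost every input is regular. An ensemble *attains $\varepsilon$-isometry* if, at some regular input, $J_L$ is $\varepsilon$-isometric with probability at least $0.9$.

Our first aim is to find the limits that follow from symmetry alone. The second is to identify the further assumptions that restrict the depth to order $N$. The third is to construct ensembles that avoid these assumptions. All proofs are in the supplementary material.

### 2.2 General symmetric ensembles

Fix a regular input and a layer $l$, and let $a_i\in\mathbb R^d$ be the gradient of $h_i^{(l)}$. If $h_i^{(l)}=0$, then differentiability of $\phi(h_i^{(l)})$ forces $a_i=0$. Otherwise, negating neuron $i$ reverses its activity and leaves $a_ia_i^\top$ unchanged. Hence

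$$G_l=H+Z,\qquad H=\frac12\sum_i a_ia_i^\top,\qquad Z=\frac12\sum_i r_i\,a_ia_i^\top. \tag{1}$$

Here the $r_i$ are independent uniform signs, conditionally on the earlier layers and on the matrices $a_ia_i^\top$.

**Proposition 1.** *If a symmetric ensemble attains $\varepsilon$-isometry, then $L\le2^N$ and $N\ge d/(320\,\varepsilon^2)$.*

The first bound is the known death of a network [9, 11]. It corresponds to the eigenvalue $1-2^{-N}$ of the transition operator in [2]. The second comes from the last layer, whose noise cannot be corrected.

### 2.3 Norm-preserving and Gaussian ensembles

The usual design rule is to preserve the expected squared norm of every signal. This rule already makes the noise in (1) accumulate.

**Proposition 2.** *Let a symmetric ensemble satisfy $\mathbb E[W^{(l)\top}W^{(l)}]\preceq2\kappa_lI$ with $\prod_l\kappa_l\le1$. If it attains $\varepsilon$-isometry, then $L\le10N/d$.*

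This includes the He initialization, its norm-preserving variants in [2], and orthogonal weights scaled by $\sqrt2$. For Gaussian neurons without biases, no condition on the scale is needed.

**Proposition 3.** *Let the neurons be independent centered Gaussian vectors with arbitrary covariance matrices and zero biases. If the ensemble attains $\varepsilon$-isometry, then $L\le12\,\varepsilon^2N$.*

We show next that this bound fails as soon as we allow either discrete distributions or biases.

## 3 Self-correcting initialization of deep ReLU networks

A *wire* of layer $l$ is an affine function of $x^{(l)}$ with deterministic coefficients. A *bundle* of size $k$ on a wire $v$ consists of $k$ neurons of the next layer with pre-activations $\xi_1v,\dots,\xi_kv$. The multipliers $\xi_i$ are independent throughout the network. They are either all uniform signs or all standard normal. A network made of bundles therefore has independent symmetric neurons.

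The normalized output of a bundle is again a wire:

$$\frac{\sum_{i}\phi(\xi_iv)}{k\,\mathbb E\phi(\xi)}=g\,|v|,\qquad g=\frac{\sum_i\phi(\xi_i\operatorname{sign}v)}{k\,\mathbb E\phi(\xi)}. \tag{2}$$

We call $g$ its *gain*, with the convention $\operatorname{sign}0=1$. A chain of bundles multiplies a positive signal $u$ by independent gains, so $\log u$ performs a random walk. To steer this walk, we need a gate that makes decisions. Two bundles on $v+u$ and $v-u$ give the wire

$$R(v)=\frac{g_1|v+u|-g_2|v-u|}{2}=\frac{g_1-g_2}{2}\max\{|v|,u\}+\frac{g_1+g_2}{2}\operatorname{clip}_u(v), \tag{3}$$

where $\operatorname{clip}_u$ is the projection onto $[-u,u]$.

Every correction brings noise of its own, and any part of that noise which we do not account for will accumulate. The useful feature of (3) is its small slope for $|v|>u$. Repeating the gate with amplification retains the sign of $v$ and forgets its magnitude exponentially fast. A correction can thus be made to depend only on one bit and on recent gains, up to an exponentially small error.

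For sign multipliers, a gain is determined by the number of active neurons, which later layers can count exactly. Our first construction keeps a digital record of the accumulated gain and uses it to choose the corrections.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $d\ge1$, $L\ge2$ and $\varepsilon,\delta\in(0,1/2]$. There exist deterministic matrices $A_l$ and a deterministic ReLU network of depth $L$ with zero biases, weights bounded by $C$, and width*

$$N\le C\,\frac d{\varepsilon^2}\,\log^5\frac{dL}{\varepsilon\delta},$$

*such that the following holds with probability at least $1-\delta$ when every neuron is multiplied by an independent uniform sign. There are a diagonal sign matrix $S$ and matrices $Q_l$ with orthonormal columns for which, for all $2\le l\le L$, the maps*

$$x\mapsto x^{(l)}-Q_l\begin{pmatrix}\phi(Sx)\\ \phi(-Sx)\end{pmatrix}\qquad\text{and}\qquad x\mapsto A_lx^{(l)}-Sx$$

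*are $\varepsilon$-Lipschitz on $\mathbb R^d$. Each of these $J_l$ is $\varepsilon$-isometric at every input with nonzero coordinates.*

Up to an isometry and a small error, these layers carry the same signal as a mirrored network. Both maps vanish at zero, so the readout $A_l$ preserves the scalar product of any two unit inputs up to $3\varepsilon$. Inputs do not align, and negative correlations survive. By Proposition 1, the width is optimal up to the logarithmic factor.

Gaussian gains cannot be counted, but a bias provides a reference against which the signal can be compared. Our second construction keeps $u$ near this reference by factors that are almost locally constant in the input. The derivative of $u$ is multiplied by the same factors and is stabilized with it.

**Theorem 5.** *Fix $d\ge1$ and $\varepsilon,\delta\in(0,1/2]$. Let $n=\lfloor N/d\rfloor$ be sufficiently large and $2\le L\le2^{n-3\sqrt n}$. There is an ensemble of independent centered Gaussian neurons, of depth $L$ and width at most $N$, such that at each input in $[-1,1]^d$, $J_L$ is $\varepsilon$-isometric with probability at least $1-\delta$.*

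The covariance matrices in this construction have rank one. In contrast to Theorem 4, the statement concerns the Jacobian at each fixed input and does not preserve scalar products.

## 4 Attainable depths for different initialization schemes

Theorem 5 and Proposition 1 together give the scale at which symmetry becomes an obstacle.

**Corollary 6.** *Fix $d$ and $\varepsilon$. Let $L^*(N)$ be the largest depth at which a symmetric ensemble of width at most $N$ attains $\varepsilon$-isometry. Then, as $N\to\infty$,*

$$N/d-O(\sqrt N)\le\log_2L^*(N)\le N.$$

*In particular, $L^*(N)=2^{\Theta(N)}$, and $L^*(N)=2^{(1-o(1))N}$ for $d=1$.*

The table compares the classes for fixed $d$ and $\varepsilon$.

| Class of ensembles | Largest depth with $\varepsilon$-isometry |
|---|---|
| Symmetric and norm-preserving | at most $10N/d$ |
| Independent Gaussian neurons, no biases | at most $12\varepsilon^2N$ |
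| Independent signs, no biases, all inputs at once | at least $\exp(\Omega(N^{1/5}))$ |
| Independent Gaussian neurons with biases | at least $2^{N/d-O(\sqrt N)}$ |
| All symmetric ensembles | at most $2^N$ |
| Mirrored orthogonal weights [2], $N\ge2d$ | unbounded |

## 5 Discussion

We have shown that switching off half of the neurons at random is compatible with dynamical isometry at exponential depth. The negative conclusions of [2, 10] therefore do not extend to all symmetric ensembles. What mirroring adds is exactness at width $2d$, and isometry beyond depth $2^N$. Proposition 1 excludes both for symmetric schemes.

Our constructions are existence proofs with large constants, and we make no claim about how they train. Their neurons are independent but not identically distributed, and those of one bundle are random multiples of a common vector. Two gaps remain. We do not know whether the exponent $N/d$ is optimal for $d\ge2$, or whether the fifth power of the logarithm in Theorem 4 can be reduced to the first.

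# Supplementary material

## A Proofs of Propositions 1–3

**Proof of Proposition 1.** Given the earlier layers, all signs in (1) are negative with probability at least $2^{-N}$. In that case $J_l=0$, and all later Jacobians vanish. Thus $0.9\le(1-2^{-N})^L$, which implies $L\le2^N$.

Now take $l=L$. Since $H+Z$ and $H-Z$ have the same law, both have spectrum in $[(1-\varepsilon)^2,(1+\varepsilon)^2]$ with probability at least $0.8$. Fix matrices $a_ia_i^\top$ for which this event has conditional probability at least $0.8$. On the event, $\|Z\|_F^2\le4\varepsilon^2d$ and $\operatorname{tr}H\ge d/4$. Averaging over the signs gives

$$\mathbb E\|Z\|_F^2=\frac14\sum_i|a_i|^4\ge\frac{(\operatorname{tr}H)^2}{N}\ge\frac{d^2}{16N}.$$

Expanding the fourth power gives $\mathbb E\|Z\|_F^4\le3(\mathbb E\|Z\|_F^2)^2$. By the Paley–Zygmund inequality, $\|Z\|_F^2$ is at least a fifth of its mean with probability at least $16/75>0.2$. The two events intersect, so $4\varepsilon^2d\ge d^2/(80N)$. ∎

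**Proof of Proposition 2.** Put $D(G)=\det(G)^{1/(2d)}$. This function is increasing and concave on positive semidefinite matrices. If $H$ in (1) is singular, then so is $G_l\preceq2H$. Otherwise, let $v_i=(2H)^{-1/2}a_i$ and $Y=\sum_ir_iv_iv_i^\top$. Then $\sum_iv_iv_i^\top=I$, the spectrum of $Y$ lies in $[-1,1]$, and $D(G_l)=D(H)D(I+Y)$.

For $|y|\le1$,

$$1+\frac y2-\sqrt{1+y}=\frac{y^2}{2(1+\sqrt{1+y})^2}\ge\frac{y^2}{12}.$$

Also, $\mathbb EY=0$ and $\mathbb E\operatorname{tr}Y^2=\sum_i|v_i|^4\ge d^2/N$. The inequality between the arithmetic and geometric means gives

$$\mathbb E\,D(I+Y)\le\frac1d\,\mathbb E\operatorname{tr}\sqrt{I+Y}\le1-\frac d{12N}.$$

Given the earlier layers, the mean of $H$ is at most $\kappa_lG_{l-1}$. Jensen's inequality yields $\mathbb ED(G_l)\le e^{-d/(12N)}\sqrt{\kappa_l}\,\mathbb ED(G_{l-1})$. On the isometry event, $D(G_L)\ge1/2$. Hence $0.45\le e^{-Ld/(12N)}$ and $L\le10N/d$. ∎

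**Proof of Proposition 3.** We adapt the radial decomposition used for Gaussian matrix products [3]. The input is nonzero, because a nonnegative function that vanishes at zero and is differentiable there has derivative zero. By homogeneity, $x^{(L)}=J_Lx$.

Let $\Sigma_i^{(l)}$ be the covariance matrices. The signal has the law of the recursion

$$x_i^{(l)}=\phi(\xi_i^{(l)})\,\big(x^{(l-1)\top}\Sigma_i^{(l)}x^{(l-1)}\big)^{1/2}$$

with independent standard normal vectors $\xi^{(l)}\in\mathbb R^{N_l}$. The output is positively homogeneous of degree one in each $\xi^{(l)}$. Thus $|x^{(L)}|=e^{\Lambda}B$, where $\Lambda=\sum_l\log|\xi^{(l)}|$ and $B$ depends only on the directions of these vectors. In particular, $B$ is independent of $\Lambda$.

The variable $\log|\xi^{(l)}|$ has a log-concave density proportional to $\exp(N_ls-e^{2s}/2)$. Its variance is $\frac14\sum_{j\ge0}(N_l/2+j)^{-2}\ge1/(2N)$. Log-concavity is preserved by convolution, and a log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ [8, Lemma 5.5].

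Given $B$, isometry confines $\Lambda$ to an interval of length $\log\frac{1+\varepsilon}{1-\varepsilon}\le2.2\,\varepsilon$. Therefore $0.9\le2.2\,\varepsilon\sqrt{2N/L}$, and $L\le12\varepsilon^2N$. ∎

## B Proof of Theorem 4

Let $C_0$ be a large absolute constant, on which the implied constants below do not depend. Set

$$T=\Big\lceil C_0\log\frac{dL}{\varepsilon\delta}\Big\rceil,\qquad\gamma=\frac\varepsilon{100},\qquad\eta=\frac\gamma{8T}.$$

A *fine* bundle has tolerance $\eta$ and size $k$, a power of two in $[T/\eta^2,2T/\eta^2)$. A *coarse* bundle has tolerance $10^{-3}$ and size $10^6T$.

Whatever the input, the gain of a bundle is one plus or minus the average of its signs. By Hoeffding's inequality, this average exceeds the tolerance in absolute value with probability at most $2e^{-T/2}$. The network will have width $N=O(d\varepsilon^{-2}T^5)$, so $2NLe^{-T/2}\le\delta$ for large $C_0$. We assume from now on that all bundles are within tolerance. The remaining argument is deterministic.

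We first build a *channel* that transports one nonnegative wire $u$. It has no biases, so it suffices to analyze the initial value $u=1$.

### B.1 Boolean gates

A wire $z$ *encodes* $\sigma\in\{\pm1\}$ if $|z-\sigma u|\le u/4$, where $u$ is the signal wire of the same layer. Suppose that the next signal value satisfies $|u'-u|\le u/50$. If $u\le|v|\le50u$, then (3) gives, for either kind of bundle,

$$|R(v)-u'\operatorname{sign}v|\le10^{-3}\cdot51u+u/50\le u'/4.$$

So $R(v)$ encodes $\operatorname{sign}v$ in the next layer. The following choices all satisfy $u\le|v|\le50u$.

- **Constant:** $v=\pm3u$.
- **Copy** of an encoded bit: $v=3z$.
- **NAND** of two encoded bits, with $+1$ meaning true: $v=3(u-z_1-z_2)$.
- **Read:** $v=8a-2u$, where $a$ is the output of a single neuron and is known to lie in $\{0\}\cup[u/2,5u]$. The result encodes whether that neuron is active.

Using coarse bundles, we can thus run any layered Boolean circuit beside the signal, at a cost of $O(T)$ neurons per gate.

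### B.2 One cycle

The layers of a channel are grouped into cycles of length $T$. The last cycle may be incomplete. Cycle $\nu\ge0$ starts with the signal $u=U_\nu$ and a wire $y$ that encodes a bit $\sigma_\nu$. Initially, $y=u$ and $\sigma_0=1$. Three fine bundles per layer perform the updates

$$\begin{aligned}u'&=g_0u,& y'&=R(3y)&&\text{in layers }1,\dots,T-1,\\ u'&=g_0|u+\gamma y|,& y'&=R(3z)&&\text{in layer }T.\end{aligned}$$

Here $z$ is a wire of the circuit that encodes $\sigma_{\nu+1}$.

By induction over the layers, $y$ always encodes a bit, $u$ stays positive, and $|u'-u|\le u/50$. The wires feeding these three bundles have absolute value between $0.99u$ and $4.75u$. Each of their neurons can therefore be read, and the circuit has access to their gains exactly.

In layer $j<T$, the pair $(u,y)^\top$ is multiplied by

$$P_j=\begin{pmatrix}g_0&0\\ \sigma_\nu(g_1+g_2)/2&3\sigma_\nu(g_1-g_2)/2\end{pmatrix},$$

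formed with the gains of that layer. Let $\rho$ be the value of $y/u$ at the start of the cycle. Then

$$\Gamma_\nu:=\frac{U_{\nu+1}}{U_\nu}=g_0^{(T)}\,(1,\gamma)\,P_{T-1}\cdots P_1\binom1\rho. \tag{4}$$

Define $\hat\Gamma_\nu$ by replacing $\rho$ with $\sigma_\nu$ in (4). This number is determined by bits available to the circuit. The matrices are lower triangular, and their lower right entries are at most $3\eta$ in absolute value. Hence

$$|\Gamma_\nu-\hat\Gamma_\nu|\le(3\eta)^{T-1}\le4^{-T}. \tag{5}$$

We also have $\log\Gamma_\nu=\sum_{j\le T}\log g_0^{(j)}+\log(1+\gamma y/u)$, with $y/u$ taken before the last layer. The sum has absolute value at most $2T\eta=\gamma/4$. The last term has sign $\sigma_\nu$ and absolute value in $[\gamma/2,3\gamma/2]$. Therefore

$$0\le\sigma_\nu\log\Gamma_\nu\le2\gamma. \tag{6}$$

### B.3 The controller

The circuit sets $\hat U_0=1$ and obtains $\hat U_{\nu+1}$ by rounding $\hat U_\nu\hat\Gamma_\nu$ down to a multiple of $4^{-T}$. It chooses $\sigma_{\nu+1}=1$ if $\hat U_\nu<1$, and $\sigma_{\nu+1}=-1$ otherwise. We claim that

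$$|\log U_\nu|\le5\gamma,\qquad|\log(\hat U_\nu/U_\nu)|\le8\nu4^{-T}\le\gamma. \tag{7}$$

The last inequality holds for $\nu\le L$ when $C_0$ is large. We prove the others by induction.

The first bound holds for $U_0$, and for $U_1$ by (6). Let $\nu\ge1$ and $\sigma_\nu=1$. Then $\hat U_{\nu-1}<1$, so $\log U_{\nu-1}\le\gamma$. By (6),

$$-5\gamma\le\log U_\nu\le\log U_{\nu+1}\le\log U_{\nu-1}+4\gamma\le5\gamma.$$

The case $\sigma_\nu=-1$ is symmetric. For the second bound, the error (5) and the rounding each change the logarithm by at most $4\cdot4^{-T}$, since all numbers involved lie in $(1/2,2)$. This proves (7).

Before the last layer of a cycle, $\log u$ differs from $\log U_\nu$ by at most $\gamma/4$. Consequently,

$$|u-1|\le6\gamma\quad\text{in every layer.} \tag{8}$$

It remains to check that the circuit has enough time and space. During cycle $\nu$, it reads and stores at most $3Tk$ activity bits. Those of cycle $\nu-1$ are all available after the first layer of cycle $\nu$. It then has $T-2$ layers to compute $\hat U_\nu$ and $\sigma_{\nu+1}$.

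We use the standard carry-save and parallel addition circuits [16]. They count $k$ bits in depth $O(\log k)$ and width $O(k)$. They add or multiply $b$-bit integers in depth $O(\log b)$ and width $O(b^2)$.

Here $k=O(\varepsilon^{-2}T^3)$ and $\log k=O(\log T+T/C_0)$. The factors of $\hat U_{\nu-1}\hat\Gamma_{\nu-1}$ have dyadic entries with $O(T\log k)=O(T^2)$ bits in total. We multiply them along a balanced binary tree. The whole computation has depth $O(T/C_0+\log^2T)$, which is at most $T-2$ for large $C_0$. Its width, including storage, is $O(Tk+T^4)$. A channel therefore has $N'=O(\varepsilon^{-2}T^5)$ neurons per layer.

### B.4 The full network

Multiplying the incoming weights of a neuron by a positive number, and dividing its outgoing weights by that number, changes only the output of that neuron. We scale the neurons of the signal bundle by $\sqrt{2/k}$ and all other neurons of the channel by $\gamma/(60\sqrt{N'})$. The only weights that grow lead from the bundles of $y$ to the signal bundle. They become $60\sqrt{2N'}/k^{3/2}=O(1)$ in absolute value. All other weights were already $O(1)$.

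At channel input $t\ge0$, the outputs of a given layer form a vector $tc$, where $c$ does not depend on $t$. The signal bundle contributes a part of $c$ of norm $u/\sqrt{g_0}$. The other neurons had outputs at most $60$ before scaling, so they contribute norm at most $\gamma$. By (8), $\big||c|-1\big|\le8\gamma$.

For each input coordinate $x_j$, the first layer contains one neuron $p_j=\phi(s_jx_j)$, with random sign $s_j$, and one fine bundle on $x_j$. Form the wire

$$q_j=\frac{g|x_j|}{1-\eta}-p_j=\phi(-s_jx_j)+e_j(x_j).$$

The function $e_j$ is nonnegative, linear on each half-line, and $3\eta$-Lipschitz. We feed $p_j$ and $q_j$ into two separate channels. For $l\ge2$,

$$x^{(l)}=\sum_j\big(p_jc_j^++q_jc_j^-\big),$$

where the $2d$ vectors $c_j^\pm$ have disjoint supports.

Let $S=\operatorname{diag}(s_j)$, and let $Q_l$ have the columns $c_j^\pm/|c_j^\pm|$. The first map in the theorem is an orthogonal sum of functions of single coordinates. Each has Lipschitz constant at most $8\gamma+4\eta\le\varepsilon$.

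Let row $j$ of $A_l$ be the difference of the signal wires of the two channels for $x_j$. By (8), the second map has Lipschitz constant at most $6\gamma+4\eta\le\varepsilon$.

Finally, the network is linear on each open orthant, and there the Jacobian of $(\phi(Sx),\phi(-Sx))$ has orthonormal columns. Hence $J_l$ is $\varepsilon$-isometric. ∎

## C Proof of Theorem 5

We use one channel of width at most $n$ for each coordinate. The columns of $J_L$ then have disjoint supports. It suffices to treat a scalar input $x\in[-1,1]$ with failure probability $\delta/(2d)+o(1)$.

Fix $\gamma\in(0,1/10]$ with $\gamma\,(2+\log(40d/\delta))\le\varepsilon/2$. All limits refer to $n\to\infty$ and are uniform in $x$ and $L$. Set

$$M=\lfloor n^{1/20}\rfloor,\quad K=M^3,\quad\eta=M^{-4},\quad k=n-2M^{10},\quad T=12\big\lceil n/\sqrt{\log n}\,\big\rceil.$$

Then $T=o(n)$, $T\log M/n\to\infty$, and $L\le2^{k-\sqrt n}$.

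### C.1 The channel

Signal bundles have size $k$ and gain $g_0$. Auxiliary bundles have size $M^{10}$ and gains $g_1,g_2$. The first layer is a signal bundle on $1+\gamma x$.

A cycle starts from the wires $u=U$ and $z=1-u$. It performs $T$ steps

$$u'=g_0u,\qquad z'=\tfrac12\big((1+4\eta)g_1|Kz+u|-g_2|Kz-u|\big),$$

followed by one step $u'=(1-\gamma)g_0u+\gamma g_1|z+u|$.

We use $\lfloor(L-2)/(T+1)\rfloor$ cycles. The remaining layers, at least one and at most $T+1$, contain only a signal bundle. The neurons of the last layer are scaled by $\gamma^{-1}\sqrt{2/k}$.

The sign in (2) is determined by earlier layers. Hence the gains realized at the fixed input are independent, and their laws depend only on the bundle sizes. If $g_0<n^{-2}$, all $k$ multipliers are below $1/n$. Thus

$$\mathbb P(g_0<n^{-2})\le(1/2+1/n)^k\le e^22^{-k}.$$

Any gain exceeds $n$ with probability at most $ne^{-n^2/(4\pi)}$. With probability $1-o(1)$, all gains are therefore at most $n$ and all signal gains are at least $n^{-2}$. We condition on this event. The gains remain independent and satisfy

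$$\mathbb P(|g-1|>\eta)\le Ce^{-cM^2}, \tag{9}$$

$$\mathbb P(g_i\in I)\le C(M^5|I|+M^{-5})\quad\text{for }i=1,2\text{ and every interval }I, \tag{10}$$

$$\mathbb Eg_0^p=1+O_p(1/n)\quad\text{for every fixed }p\in\mathbb R. \tag{11}$$

Here (9) is sub-Gaussian concentration and (10) follows from the Berry–Esseen theorem. For (11), expand $g_0^p$ to second order on $|g_0-1|\le1/2$. The complement has exponentially small probability, and $g_0^p\le n^{2|p|}$ there. By (11), a product of $O(T)$ signal gains has every fixed real moment equal to $1+o(1)$, and it tends to one in probability.

Almost surely, no wire that feeds a bundle vanishes. Indeed, the first wire is positive, and each later one is a nonconstant affine function of the latest signal gain, which has no atoms. The gains are thus locally constant in $x$, and we may differentiate with the gains fixed.

Within a cycle, the ratio $t=z/u$ starts at $t_0=1/U-1$. By (3), it evolves through independent maps

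$$\Psi(t)=\alpha\max\{K|t|,1\}+\beta\operatorname{clip}_1(Kt),$$

where

$$\alpha=\frac{(1+4\eta)g_1-g_2}{2g_0},\qquad\beta=\frac{(1+4\eta)g_1+g_2}{2g_0}.$$

The cycle ends with $U'=\Gamma U$, where

$$\Gamma=F(t_T)\prod_{j=1}^Tg_0^{(j)},\qquad F(t)=(1-\gamma)g_0+\gamma g_1|1+t|, \tag{12}$$

and $F$ uses the gains of the final step.

We always have $|\alpha|\le\beta\le2n^3$. Call a step *good* if its gains are within $\eta$ of one. In a good step, $0\le\alpha\le4\eta$ and $|\beta-1|\le5\eta$. Consequently, $\Psi\ge-2$ everywhere, and

$$\begin{aligned}\beta\le\Psi(t)&\le\beta+4t/M&&\text{for }t\ge1/K,\\-\beta\le\Psi(t)&\le-\beta+8/M&&\text{for }-2\le t\le-1/K,\\|\Psi(t)|&\le1+9\eta+4|t|/M&&\text{for all }t.\end{aligned} \tag{13}$$

In particular, good steps preserve each of the sets $[1/K,\infty)$ and $[-2,-1/K]$.

### C.2 The signal stays near one

Consider a cycle that starts with $X=\log U\ge-n$, so that $|t_0|\le e^n$. The estimates below are uniform in such $X$.

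In every step, $|\Psi(t)|\le K|\alpha||t|+2\beta$, and $(\alpha,\beta)$ is independent of the current $t$. For fixed $p\ge1$ and large $n$, (9) gives $\|K\alpha\|_{L^p}\le5/M$ and $\|\beta\|_{L^p}\le2$. Therefore

$$\|t_T\|_{L^p}\le(5/M)^Te^n+8\le9.$$

Together with $F\ge(1-\gamma)g_0$, (11) and Hölder's inequality, this shows that $\Gamma^{1/\gamma}$ and $\Gamma^{-1/\gamma}$ are bounded in $L^2$.

With probability $1-o(1)$, all steps of the cycle are good. By (13), we then have $|t_T|\le1+o(1)$. Moreover, $t_T=1+o(1)$ if $X\le-\gamma$, and $t_T=-1+o(1)$ if $X\ge\gamma$. Up to an error that tends to zero in probability, $\Gamma$ therefore lies in $[1-\gamma,1+\gamma]$. It equals $1+\gamma$ in the first case and $1-\gamma$ in the second.

Let $V=U^{1/\gamma}+U^{-1/\gamma}$. The numbers $(1-\gamma)^{1/\gamma}$ and $(1+\gamma)^{-1/\gamma}$ lie strictly between $1/3$ and $1/2$. The $L^2$ bound lets us pass to expectations. We obtain $\mathbb E[V'\mid U]\le V/2+3$ if $|X|\ge\gamma$, and $\mathbb E[V'\mid U]\le3(e+e^{-1})$ otherwise. In both cases,

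$$\mathbb E[V'\mid U]\le V/2+10\qquad\text{whenever }X\ge-n.$$

Index these quantities by the number $\nu$ of completed cycles, and let $E_\nu$ be the event that $X_0,\dots,X_{\nu-1}\ge-n$. Since $U_0=g_0(1+\gamma x)$, we have $\mathbb EV_0\le20$. By induction, $\mathbb E[V_\nu\mathbf 1_{E_\nu}]\le20$ for all $\nu$.

Markov's inequality gives $\mathbb P(E_\nu,\,X_\nu<-n)\le20e^{-n}$. Since $L\le2^n$, all $X_\nu$ are at least $-n$ with probability $1-o(1)$. A second application, after the last cycle, gives

$$\mathbb P\big(|X_{\rm last}|>\gamma\log(40d/\delta)\big)\le\frac\delta{2d}+o(1). \tag{14}$$

### C.3 The derivative follows the signal

Differentiating (12) and using $|F'/F|\le n^3$, we find for $X\ge-n$ that

$$\Big|\frac{\partial\log U'}{\partial\log U}-1\Big|\le n^3e^n\Big|\frac{\partial t_T}{\partial t_0}\Big|. \tag{15}$$

We show that $|\partial t_T/\partial t_0|\le e^{-3n}$ with conditional probability at least $1-e^{-n}$, given the start of the cycle.

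Divide the $T$ steps into $b=T/12$ blocks. Within a block, write $\tau_0,\dots,\tau_{12}$ for the successive values of $t$. Call the block *successful* if all its steps are good and at least one of $|\tau_1|,|\tau_2|$ is at least $1/K$.

In a successful block, $\tau_1,\tau_2\ge-2$, so (13) gives $|\tau_j|\ge1/K$ for all $j\ge2$. The first two steps have slopes at most $2K$ in absolute value, and the other ten have slopes at most $4/M$. The block therefore has slope at most

$$(2K)^2(4/M)^{10}=4^{11}M^{-4}\le M^{-3}.$$

Any step has slope at most $n^4$, so any block has slope at most $n^{48}$.

We next bound the probability of failure given the past. Bad steps are covered by (9). Suppose that the first two steps are good and $|\tau_1|,|\tau_2|<1/K$. Then $|\beta K\tau_1+\alpha|<1/K$ with the coefficients of the second step. This confines $\tau_1$ to an interval of length at most $4/K^2$ that depends only on the gains of the second step. On the other hand,

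$$\tau_1=\frac{(1+4\eta)g_1|K\tau_0+1|-g_2|K\tau_0-1|}{2g_0},$$

where $g_0\le2$ and one of $|K\tau_0\pm1|$ is at least one. Given all other gains, the corresponding auxiliary gain must lie in an interval of length at most $16/K^2=16M^{-6}$. By (10), a block is unsuccessful with conditional probability at most $C/M$.

The probability that at least $b/1000$ blocks are unsuccessful is thus at most $2^b(C/M)^{b/1000}$. This is at most $e^{-n}$ for large $n$, because $b\log M/n\to\infty$. Otherwise, using $M\ge n^{1/21}$,

$$\Big|\frac{\partial t_T}{\partial t_0}\Big|\le n^{0.048\,b}M^{-2.997\,b}\le n^{-0.09\,b}\le e^{-3n}.$$

By a union bound over at most $2^n$ cycles, with probability $1-o(1)$ the right side of (15) is at most $n^3e^{-2n}$ in every cycle. The product of the logarithmic derivatives is then $1+o(1)$.

Layers that contain only a signal bundle do not change $\partial_x\log u$. The wire $u$ entering the last layer therefore satisfies

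$$\partial_x\log u=(1+o(1))\,\frac\gamma{1+\gamma x}.$$

Taking the scaling of the last layer into account,

$$|J_L|=(1+o(1))\,\frac u{1+\gamma x}\Big(\frac2k\sum_{i=1}^k\phi(\xi_i)^2\Big)^{1/2}.$$

Both the last factor and $u/U_{\rm last}$ tend to one in probability. By (14) and the choice of $\gamma$, we have $\big|\log|J_L|\big|\le\varepsilon/2+o(1)$ except with probability $\delta/(2d)+o(1)$. For large $n$, this places $|J_L|$ in $[1-\varepsilon,1+\varepsilon]$. A union bound over the $d$ channels completes the proof. ∎
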